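# Deciding Whether a Modal Formula Separates Two Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the synthesis of logical explanations for graph neural networks (GNNs) with sum aggregation and ReLU. A specification gives two GNNs, which describe what the explanation must accept and what it must reject, and the propositions it may mention. We show that it is decidable whether a formula of the counting modal logic $K^\#$ meets the specification, and that such a formula can then be computed. We show the same for graded modal logic and first-order logic. We also show that, for $K^\#$, non-existence of a formula is $\exists\mathbb R$-hard already with two layers.

## 1 Introduction

A GNN $A$ recognizes a class $[\![A]\!]$ of pointed graphs, and one would like to describe that class by a formula. Nunn and Schwarzentruber [18] introduced the modal logic $K^\#$ for this purpose. They showed how to *verify* a given explanation of a truncated-ReLU network. They left open their ultimate goal, which is to *synthesize* a formula matching a specification. We solve the following form of that problem, for networks that may also use the ordinary, unbounded ReLU.

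> **Synthesis from a specification**
> - input: two GNNs $A$ and $B$, and a set $\mathit{Vis}$ of visible propositions
> - output: a formula $\varphi$ over $\mathit{Vis}$ with $[\![A]\!]\subseteq[\![\varphi]\!]$ and $[\![\varphi]\!]\cap[\![B]\!]=\emptyset$, or "none" if there is no such formula

We call $\varphi$ a *separator*. Our GNNs are closed under Boolean operations and capture $K^\#$. For a network that recommends people in a social network, the problem therefore covers questions such as:

- Does some formula describe exactly who is recommended?
- Does some formula do so on a given domain, say for people whose friends have at most ten friends on average?
- Does some formula tell the people scored above $0.9$ from those scored below $0.1$?
- Can this be done without mentioning age?

**Theorem 1.** *There is an algorithm for synthesis from a specification when the formula is sought in $K^\#$, in graded modal logic (GML), or in first-order logic (FO).*

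The difficulty is to answer "none". A separator may need inequalities that occur nowhere in the input, and its existence can depend on irrationality. Example 1 gives disjoint networks $A_c,B_c$ that have a separator exactly when $c$ is a perfect square. Moreover, a vertex has unboundedly many successors. A formula may sort them into arbitrarily many classes and compare the sizes of these classes, while the network adds up their unbounded states.

The contributions of this paper are:

- a narrowing theorem: the absence of a separator is always witnessed by two nonstandard trees with only finitely many distinct subtrees (Theorem 2);
- finite certificates for the absence of a $K^\#$-separator, which give Theorem 1 for $K^\#$;
- a reduction of the GML and FO cases to the $K^\#$ case;
- the decidability of Craig interpolant existence in $K^\#$;
- an $\exists\mathbb R$ lower bound for two layers.

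*Outline.* Section 2 recalls GNNs and $K^\#$. Section 3 introduces templates. Section 4 proves the narrowing theorem. Section 5 gives the algorithm. Sections 6 and 7 discuss related work and perspectives.

## 2 Background on AC-GNN and logic $K^\#$

Graphs are finite and directed. Each vertex has a *label*, which is a valuation of a finite set of propositions. A function is *piecewise affine* if it is affine with rational coefficients on each of finitely many pieces, each defined by a Boolean combination of rational linear inequalities.

**Definition 1 (GNN).** The state $x_0(u)$ is the label of $u$, read as a 0/1 vector. For $i=1,\dots,L$,
$$x_i(u)=COMB_i\Big(x_{i-1}(u),\sum_{u\to v}x_{i-1}(v)\Big),$$
where $COMB_i$ is piecewise affine. The GNN accepts $(G,u)$ if $x_L(u)$ satisfies a given Boolean combination of rational linear inequalities.

In particular, $COMB_i$ may be any rational feedforward network with ReLU, truncated ReLU or step activations.

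**Definition 2 ($K^\#$ [18]).** With $p$ a proposition and $c\in\mathbb Z$, formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid E\ge0,\qquad E::=c\mid 1_\varphi\mid\#\varphi\mid E+E\mid c\times E .$$
Here $1_\varphi$ is the truth value of $\varphi$, and $\#\varphi$ counts the successors satisfying $\varphi$. The *depth* of a formula is the nesting depth of $\#$. GML is the fragment whose inequalities have the form $\#\varphi\ge n$.

Logic $K^\#$ and truncated-ReLU networks with integer weights translate effectively into each other [17, 18]. So Theorem 1 also decides whether such a network meets a specification.

We now fix $A$, $B$ and $\mathit{Vis}$, and assume that both networks have $L$ layers. Unless stated otherwise, *formula* means $K^\#$-formula over $\mathit{Vis}$.

A tree of *level* $0$ is a label. A tree of level $i+1$ is a label together with a possibly empty finite multiset of trees of level $i$, its children.

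The *state* $h(t)\in\mathbb Z^m$ of a tree $t$ of level $i$ lists the vectors $x_0,\dots,x_i$ of both networks at the root. We pad this list with zeros to a fixed length $m$. We make it integral by multiplying it by the $L$-th power of a common denominator of all coefficients. If $t$ has label $a$, then
$$h(t)=f_{i,a}\Big(\sum_{s\text{ child of }t}h(s)\Big)$$
for a piecewise affine function $f_{i,a}$. At level $L$, the state determines acceptance by $A$ and by $B$.

A *linear set* has the form $b+\mathbb NP$, with an integer base $b$ and a finite set $P$ of integer periods. Finite unions of linear sets are *semilinear*. They are effectively the Presburger-definable sets, and the set of finite sums of elements of a semilinear set is effectively semilinear [11].

**Lemma 1.**

(a) *If there is a separator, there is one of depth at most $L$. A formula of depth at most $L$ is a separator iff it is one on trees of level $L$. Both statements also hold for GML.*

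(b) *If $\varphi$ has depth at most $i$, the states of the level-$i$ trees satisfying $\varphi$ form an effectively semilinear set.*

*Proof.* (a) Replace by $0$ each term $\#\psi$ that lies under $L$ other $\#$-modalities. This changes nothing on trees of level $L$. Moreover, a pointed graph and its unravelling to depth $L$ agree on $A$, on $B$ and on all formulas of depth at most $L$.

(b) Extend the state of a level-$j$ tree by the truth values of the subformulas of $\varphi$ of depth at most $j$. The extended state is a Presburger-definable function of the label and of the sum of the children's extended states. Conclude by induction on $j$. ∎

Hence we can decide whether a given formula of depth at most $L$ is a separator.

## 3 Our proposal: templates

In this section, we express the absence of a separator by two trees with infinite multiplicities. We then introduce finite descriptions of such trees.

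### 3.1 Indistinguishable trees

We work in an ultrapower by a non-principal ultrafilter on $\mathbb N$ [12], and write ${}^*S$ for the extension of a standard set $S$. We use transfer and *saturation*: countably many internal conditions can be met together if every finite subfamily can.

From now on, trees and sequences are internal and hyperfinite. Formulas remain standard, and "finitely many" always means a standard number.

A number is *bounded*, or $O(1)$, if its absolute value is below a standard integer. It is *infinite* otherwise. Bounded integers are standard. We write $x\ll y$ if $x/y$ is infinitesimal. A *form* is a linear form with standard rational coefficients, and an *affine form* may also have a standard rational constant term.

**Definition 3.**

- Trees of level $i$ are *equivalent*, written $t\equiv t'$, if they satisfy the same formulas of depth at most $i$.
- Vectors are *similar*, written $x\sim x'$, if every affine form has the same sign ($-$, $0$ or $+$) on both.
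- We write $x'\asymp x$ if $x'=\alpha x+O(1)$ for some $\alpha>0$ such that $\alpha$ and $1/\alpha$ are bounded.

If $x'\asymp x$, a form that is infinite on $x$ is infinite on $x'$, with the same sign. For vectors over ${}^*\mathbb Q$, Fourier–Motzkin elimination and saturation give the following extension property:

$$\text{if }x\sim x'\text{, then for every }y\text{ there is }y'\text{ with }(x,y)\sim(x',y').\tag{E}$$

**Lemma 2.**

(a) *There is no separator iff there are equivalent trees $t,t'$ of level $L$ such that $A$ accepts $t$ and $B$ accepts $t'$.*

(b) *Let $t,t'$ have level $i+1$ and labels that agree on $\mathit{Vis}$. Suppose their children are divided into finitely many internal classes, and all children in a class, from either tree, are equivalent. If the two vectors of class sizes are similar, then $t\equiv t'$.*

(c) *If $t\equiv t'$ have level $i+1$ and $\psi_1,\dots,\psi_k$ have depth at most $i$, then the values of $(\#\psi_1,\dots,\#\psi_k)$ at $t$ and $t'$ are similar.*

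*Proof.* (a) Suppose there is no separator. For each finite set of formulas of depth at most $L$, some tree accepted by $A$ and some tree accepted by $B$ agree on that set. Otherwise a Boolean combination of these formulas would be a separator. Saturation gives $t,t'$. The converse follows from transfer and Lemma 1(a).

(b) Use induction on formulas. Each expression $E$ is given in both trees by the same affine form in the class sizes.

(c) Every rational linear inequality in the $\#\psi_j$ can be written as a formula. ∎

**Example 1.** Take visible propositions $r_i,p_i,q_i$ for $1\le i\le n$. An *$n$-fan* is a tree of level $2$ with exactly $n$ children, such that:

- the $i$-th child is the only one satisfying $r_i$;
- no child of the $i$-th child satisfies $p_j$ or $q_j$ with $j\ne i$.

Let $\bar p_i,\bar q_i$ be the values of $\#p_i,\#q_i$ at the $i$-th child. A two-layer ReLU GNN of polynomial size recognizes $n$-fans. It obtains $\bar p_i,\bar q_i$ at the root by summing $\#p_i,\#q_i$ over all children.

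For an integer $c\ge1$, let $A_c$ and $B_c$ accept the 2-fans satisfying, respectively,
$$(\bar p_2,\bar q_2)=(\bar p_1,\bar q_1)\qquad\text{and}\qquad(\bar p_2,\bar q_2)=(c\bar q_1+1,\bar p_1).$$
These classes are disjoint.

Suppose $c=s^2$ with $s\ge1$ an integer. In $B_c$ we have $\bar p_2-s\bar q_2=1-s(\bar p_1-s\bar q_1)$. So exactly one child satisfies
$$\psi:=(\#p_1+\#p_2-s\#q_1-s\#q_2\ge1).$$
In $A_c$, both children satisfy $\psi$ or neither does. Thus $\#\psi\neq1$ is a separator.

Suppose $c$ is not a square. Take infinite $x,y\in{}^*\mathbb N$ with $x/y$ infinitely close to $\sqrt c$. Then $(cy+1)/x$ is also infinitely close to this irrational number, so $(x,y)\sim(cy+1,x)$. Consider the two fans with $(\bar p_1,\bar q_1)=(x,y)$ in $A_c$ and in $B_c$, with one proposition per leaf. They are equivalent by Lemma 2(b), so there is no separator.

### 3.2 Templates and their instances

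A tree is *narrow* if it has finitely many distinct subtrees. Multiplicities in a narrow tree may be infinite, as in Example 1. For a node $v$ of a tree $T$, let $T_v$ be the set consisting of $v$ and its descendants.

**Definition 4 (template).** A *template* is a standard tree $T$ with, for each node $v$, a standard linear set $W_v=b_v+\mathbb NP_v\subseteq\mathbb N^{T_v}$ and a standard linear map $H_v:\mathbb Q^{T_v}\to\mathbb Q^m$. If $v$ has level $i$ and label $a$, every $w\in W_v$ must satisfy:

- **(T1)** $w(v)=1$, and for each child $u$ of $v$, we have $w(u)\ge1$ and $w|_{T_u}\in w(u)b_u+\mathbb NP_u$;
- **(T2)** $H_vw=f_{i,a}\big(\sum_{u\text{ child of }v}H_u(w|_{T_u})\big)$.

**Definition 5 (instance).** An *instance* of $v$ with *profile* $w\in{}^*W_v$ is a tree with the level and label of $v$. Its children consist, for each child $u$ of $v$, of $w(u)$ instances of $u$ whose profiles sum to $w|_{T_u}$.

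By (T1), every profile has an instance. By (T2), that instance has state $H_vw$. We omit the subscript $v$ at the root.

A *weighting* of $T$ is a real or hyperreal vector $X$ indexed by the nodes, with value $1$ at the root and $X(u)\ge X(v)$ whenever $u$ is a child of $v$. Put $X_v=X|_{T_v}/X(v)$. One can think of $X(v)$ as a number of copies of $v$, and of $X_v$ as their average profile.

**Lemma 3 (rounding).** *Let $X$ be a weighting of a template, and let $w\in{}^*W$ satisfy $w\asymp X$. Then $w$ is the profile of a narrow instance in which every instance of a node $v$ has a profile $\asymp X_v$.*

*Proof.* We build the tree from the top. Suppose an instance of $v$ is to have the profile $w=\alpha X_v+O(1)$. For a child $u$, write $w|_{T_u}=kb_u+\sum_pk_pp$ with $k=w(u)$. Give its $k$ instances the profiles
$$b_u+\sum_p\Big\lfloor\frac{k_p+n}{k}\Big\rfloor p\qquad(0\le n<k).$$
These profiles sum to $w|_{T_u}$ and take finitely many values. Each equals
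$$\frac{w|_{T_u}}k+O(1)=\frac{\alpha X_v(u)}{k}X_u+O(1).$$
We have $k=\alpha X_v(u)+O(1)$, $k\ge1$ and $X_v(u)\ge1$. So the factor in front of $X_u$ and its inverse are bounded. Continue downwards, using the same tree for equal profiles. ∎

**Lemma 4.** *Let $t$ be narrow. Let $T$ be obtained from $t$ by merging equal siblings. Let $t_v$ be the subtree of $t$ represented by $v$, and let $X(v)$ be the number of nodes of $t$ represented by $v$. Then $T$ carries a template such that, for every $v$:*

- *$X_v\in{}^*W_v$ and $H_vX_v=h(t_v)$;*
- *every form that is bounded on $X_v$ is constant on $W_v$.*

*Proof.* We proceed from the leaves. The vector $X_v$ is integral, and $X_v|_{T_u}=X_v(u)X_u$ for each child $u$. So $X_v$ satisfies (T1), and $\sum_uH_u(X_v|_{T_u})$ is the sum of the children's states in $t_v$.

This sum lies in a piece of $f_{i,a}$, on which the function is $z\mapsto Fz+c$. Put
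$$H_vw=F\sum_uH_u(w|_{T_u})+w(v)c.$$

Choose a basis of the space of forms that are bounded on $X_v$. Their values at $X_v$ are standard rationals. The vectors that give them these values and satisfy (T1) and (T2) form a standard semilinear set, whose extension contains $X_v$. Let $W_v$ be one of its linear components with $X_v\in{}^*W_v$. ∎

## 4 From arbitrary trees to narrow trees

The trees of Lemma 2(a) may contain infinitely many inequivalent subtrees. We show that this can be avoided without changing the states of their roots.

**Theorem 2 (narrowing).** *Let $t_1,\dots,t_r$ be finitely many equivalent trees of level $i$. There are narrow trees $t'_1\equiv\dots\equiv t'_r$ of level $i$ with $h(t'_j)=h(t_j)$ for all $j$.*

The new trees need not be equivalent to the old ones. We will use the case $r=2$, but the induction on $i$ requires all $r$.

### 4.1 Compressing sums

Let $R_i^r\subseteq{}^*\mathbb Z^{rm}$ be the set of tuples of states of $r$ equivalent trees of level $i$.

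**Definition 6.** Let $R\subseteq{}^*\mathbb Z^D$, not necessarily internal. A point $y\in R$ is *elastic* if there is a standard subgroup $\Lambda\subseteq\mathbb Z^D$ such that:

- $y+{}^*\Lambda$ contains a standard vector;
- $R$ contains every $y'\in y+{}^*\Lambda$ with $y'\asymp y$.

**Lemma 5.** *If $t_1,\dots,t_r$ are narrow and equivalent, then $(h(t_1),\dots,h(t_r))$ is elastic in $R_i^r$.*

*Proof.* For a narrow tree $t$, we find $\Lambda$ such that $h(t)+{}^*\Lambda$ contains a standard vector, and every $y'\asymp h(t)$ in this coset is the state of a tree equivalent to $t$. The product of these groups for $t_1,\dots,t_r$ then proves the lemma.

Take the template of Lemma 4. Write $X=b'+\sum_{p\in P'}k_pp$, where $b'\in W$ is standard, $P'\subseteq P$, and all $k_p$ are infinite. Put $\Lambda=H(\mathbb ZP')$. This group is integral, since $Hp=H(b+p)-Hb$ is a difference of states. The coset $h(t)+{}^*\Lambda$ contains $Hb'$.

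Let $y'=\alpha h(t)+O(1)$ lie in this coset. Then $y'-H(b'+\sum\lfloor\alpha k_p\rfloor p)$ is a bounded element of ${}^*\Lambda$. So it equals $H\sum c_pp$ for standard integers $c_p$. The vector
$$w=b'+\sum_{p\in P'}(\lfloor\alpha k_p\rfloor+c_p)p$$
lies in ${}^*W$ and satisfies $w\asymp X$ and $Hw=y'$.

Apply Lemma 3. In the resulting tree, an instance of $v$ has a profile $w'\in{}^*W_v$ with $w'\asymp X_v$. A form that is bounded on $X_v$ has the same value on $w'$, by Lemma 4. Any other form is infinite on both, with the same sign. Hence $w'\sim X_v$. By Lemma 2(b) and induction on the level, this instance is equivalent to $t_v$. ∎

**Lemma 6.** *Suppose all points of $R\subseteq{}^*\mathbb Z^D$ are elastic. Let $(y_l)_{l\in I}$ be a hyperfinite sequence in $R$. Some sequence in $R$ has the same length and the same sum, and takes finitely many values.*

*Proof.* Let $\Lambda_l$ be a group witnessing that $y_l$ is elastic. Let $\Lambda\subseteq\mathbb Z^D$ be generated by all the $\Lambda_l$. Since $\Lambda$ is finitely generated, $\Lambda=\sum_{l\in F}\Lambda_l$ for a finite $F\subseteq I$.

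The least 1-norm of a vector in $y_l+{}^*\Lambda$ is an internal function of $l$ that takes only standard values. Its maximum is therefore standard. So the $y_l$ fall into finitely many classes modulo ${}^*\Lambda$. Let $c$ be $D+1$ times the number of classes.

Every hyperfinite family of vectors contains a *spanner* [2]: a subfamily of at most $D$ vectors of which every member is a combination with coefficients in $[-1,1]$. Indeed, choose in the family a basis of its span with maximal volume, and apply Cramer's rule. From $I\setminus F$, remove $2c$ successive spanners $F_1,\dots,F_{2c}$, each taken in the family that remains. Let $J$ be the rest. If $J$ is empty, then $I$ is finite and we are done.

Apply Carathéodory's theorem within each class of $J$. If the class has $n$ members, their sum is a combination $\sum\lambda_ly_l$ of at most $D+1$ of them, with $\lambda_l\ge0$ and $\sum\lambda_l=n$. Round each $\lambda_l$ up or down to an integer $n_l$, keeping the total $n$. The overall error is
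$$e=\sum_{l\in J}y_l-\sum_l n_ly_l=\sum_l(\lambda_l-n_l)y_l .$$

We have $e\in{}^*\Lambda$, because the number of terms in each class is unchanged. The last sum has at most $c$ nonzero terms, with coefficients in $[-1,1]$. Expressing $e/(2c)$ in each of the spanners gives
$$e=\sum_{l\in F_1\cup\dots\cup F_{2c}}\varepsilon_ly_l,\qquad|\varepsilon_l|\le\tfrac12 .$$

For each of these $l$, the vector $y_l$ is at bounded distance from ${}^*\Lambda_l$. By rounding in a basis of $\Lambda_l$, we find $y'_l\in y_l+{}^*\Lambda_l$ with $y_l'=(1+\varepsilon_l)y_l+O(1)$. Elasticity gives $y'_l\in R$.

The remaining error $e-\sum(y'_l-y_l)$ is bounded and lies in ${}^*\Lambda$. So it equals $\sum_{l\in F}g_l$ with standard $g_l\in\Lambda_l$. For $l\in F$, put $y'_l=y_l+g_l\in R$. The required sequence consists of the $y_l'$ for $l\notin J$ and of $n_l$ copies of $y_l$ for $l\in J$. ∎

### 4.2 Aligning children

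If we could arrange the children of $t_1,\dots,t_r$ in rows of equivalent trees, Lemma 6 would apply to the rows. But the $t_j$ need not even have the same number of children. We show that finitely many arrangements suffice, provided each may be repeated a number of times that depends on $j$.

A *packet* $M$ is a matrix of level-$i$ trees with a hyperfinite number of rows, possibly zero. Its columns are indexed by the pairs $(j,e)$ with $1\le j\le r$ and $0\le e\le m$. We write $M[j,e]$ for the sum of the states in column $(j,e)$.

**Lemma 7.** *Let $t_1,\dots,t_r$ be equivalent trees of level $i+1$. Let $z_j$ be the sum of the states of the children of $t_j$. There are packets $M_0,\dots,M_{r+rm}$ and numbers $N_{j,s,e}\in{}^*\mathbb N$ with the following properties, where $N_{j,s}=\sum_eN_{j,s,e}$ and $\rho$ is one plus the total number of rows.*

1. *The trees in each row are equivalent.*
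2. *$z_j=\sum_{s,e}N_{j,s,e}\,M_s[j,e]$ for all $j$.*
3. *For all $c,c_s\in{}^*\mathbb Z$ such that $c/\rho$ and the $c_s/\rho$ are bounded, the sign of $c+\sum_sc_sN_{j,s}$ does not depend on $j$.*

*Proof.* These properties amount to countably many internal conditions. By saturation, we may fix a finite set of formulas of depth at most $i$ and weaken (1) to agreement on these formulas. We call the resulting classes of trees *blocks*. Our construction will have a standard $\rho$, so (3) will say that the vectors $(N_{j,s})_s$ are similar.

By Lemma 1(b), the states of each block form a finite union of linear sets. We call these linear sets the *kinds* of the block, and treat kinds of different blocks as different. For a kind $\kappa$ with base $b_\kappa$, fix a standard tree $\tau_\kappa$ of its block with state $b_\kappa$. For a vector $\nu$ indexed by kinds, let $\pi\nu$ be the vector of its totals per block, and put $\sigma\nu=\sum_\kappa\nu(\kappa)b_\kappa$.

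Assign to each child of $t_j$ the first kind of its block that contains its state. Let $\nu_j$ count the children by kind. The vectors $\pi\nu_j$ are similar by Lemma 2(c). Also,
$$z_j=\sigma\nu_j+\sum_\kappa p_{j,\kappa},$$
where $p_{j,\kappa}$ is a sum of periods of $\kappa$, and is zero if $\nu_j(\kappa)=0$.

*Step 1: a common refinement.* Let $\Gamma$ be the set of $r$-tuples of kinds from a single block. For $\eta\in{}^*\mathbb Q^\Gamma$, let $\mu_j\eta$ be its $j$-th marginal. The vector $\pi\mu_j\eta$ does not depend on $j$, and we denote it by $\pi\eta$.

By (E), choose $\tilde\nu_j$ with $(\pi\nu_1,\tilde\nu_j)\sim(\pi\nu_j,\nu_j)$. The $\tilde\nu_j$ are nonnegative and have the same totals per block. So they are the marginals of some $\eta\ge0$: take a normalized product in each block. By (E) again, choose $\eta_j$ with $(\nu_j,\eta_j)\sim(\tilde\nu_j,\eta)$. Then
$$\eta_j\ge0,\qquad\eta_j\sim\eta,\qquad\mu_j\eta_j=\nu_j .$$

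*Step 2: rounding.* Let $U$ be the integer matrix of the map $(\sigma\mu_1,\dots,\sigma\mu_r)$. It has $rm$ rows. Let $q>0$ be a standard common multiple of its nonzero minors.

Let $V\subseteq\mathbb Q^\Gamma$ be the common kernel of the forms that are bounded on $\eta$. A form vanishes on $V$ iff it is bounded on $\eta$, and hence iff it is bounded on $\eta_j$. So $\eta_j$ is at bounded distance from some $\xi_j\in{}^*(V\cap q\mathbb Z^\Gamma)$.

Let $\Gamma_\infty$ be the set of coordinates on which $\eta$ is infinite. Vectors of $V$ vanish outside $\Gamma_\infty$, and $\xi_1$ is positive on $\Gamma_\infty$. By transfer, some standard $\gamma\in V\cap q\mathbb Z^\Gamma$ is positive on $\Gamma_\infty$.

The vector $\nu_j^0=\nu_j-\mu_j\xi_j$ is standard, and it agrees with $\nu_j$ wherever $\nu_j$ is bounded. Subtracting a standard multiple of $\gamma$ from $\xi_j$, we make $\nu_j^0$ nonnegative with the same support as $\nu_j$.

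Put $d_j=\pi\nu_j^0-\pi\nu_1^0$. If a form $\ell$ vanishes on $\pi V$, then $\ell(\pi\nu_j)=\ell(\pi\nu_j^0)$ is a standard rational. By similarity, it does not depend on $j$. Hence $d_j\in\pi V$.

Take standard preimages of the $d_k$ in $V$, and add the same large standard multiple of $\gamma$ to each. We obtain nonnegative $\gamma_1,\dots,\gamma_r\in V$ and an integer vector $g$ with
$$\pi\gamma_k=g+d_k .$$

*Step 3: the packets $M_1,\dots,M_r$.* Packet $M_k$ has $(\pi\gamma_k)(\beta)$ rows reserved for each block $\beta$. Imagine filling a column at random, by putting $\tau_\kappa$ in each row of its block $\beta$ with probability $(\mu_j\gamma_k)(\kappa)/(\pi\gamma_k)(\beta)$. The expected sum of states is $\sigma\mu_j\gamma_k$. By Carathéodory's theorem, we can fill the columns $(j,0),\dots,(j,m)$ so that
$$\sigma\mu_j\gamma_k=\sum_e\lambda_{j,k,e}M_k[j,e].$$
Here the $\lambda_{j,k,e}$ are standard nonnegative rationals with sum $1$, and $\lambda_{j,k,0}>0$.

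By saturation, choose positive integers $K_1,\dots,K_r$, divisible by every standard positive integer, such that
$$1\ll K_1\ll\dots\ll K_r\ll|\ell(\xi_j)|$$
for all $j$ and all forms $\ell$ that do not vanish on $V$. Put $N_{j,k,e}=K_k\lambda_{j,k,e}$, except that we subtract $1$ when $e=0$ and $k\ne j$. Thus $N_{j,k}=K_k$ if $k=j$, and $N_{j,k}=K_k-1$ otherwise.

*Step 4: the packet $M_0$.* For each $j$, take $\nu_j^0(\kappa)$ copies of each $\tau_\kappa$. Whenever $\nu_j(\kappa)>0$, replace one of these copies by a tree of the same block with state $b_\kappa+p_{j,\kappa}$. Add the trees in column $(j,0)$ of each $M_k$ with $1\le k\le r$ and $k\ne j$.

The totals per block of this multiset are
$$\pi\nu_j^0+\sum_{k\ne j}(g+d_k)=\pi\nu_1^0+(r-1)g+\sum_kd_k .$$
They do not depend on $j$. So the $r$ multisets can be arranged as columns $(j,0)$ with each row inside one block. Let the columns $(j,e)$ be copies of $(j,0)$. Put $N_{j,0,0}=1$, and $N_{j,0,e}=0$ for $e>0$.

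*Step 5: the remaining packets.* Put $\zeta_j=\xi_j-\sum_kK_k\gamma_k$. A form that vanishes on $V$ is zero on $\zeta_j$. Any other form has on $\zeta_j$ the sign it has on $\eta$, and absolute value $\gg K_r$. So the $\zeta_j$ are nonnegative and similar. They are also divisible by $q$.

By Carathéodory's theorem for cones, $U\zeta_1$ is a nonnegative combination of at most $rm$ independent columns $U_s$ of $U$. We index them by numbers $s>r$. Cramer's rule gives the coefficients as the values at $\zeta_1$ of forms $\ell_s$. By similarity,
$$U\zeta_j=\sum_s\ell_s(\zeta_j)U_s\quad\text{and}\quad\ell_s(\zeta_j)\ge0\qquad\text{for all }j.$$
These coefficients are integers by the choice of $q$.

If $U_s$ corresponds to $(\kappa_1,\dots,\kappa_r)\in\Gamma$, let $M_s$ have a single row, with $\tau_{\kappa_j}$ in the columns $(j,e)$. Put $N_{j,s,0}=\ell_s(\zeta_j)$. All unassigned numbers are zero, and all unused packets are empty.

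*Verification.* Each row lies in one block. The columns subtracted in Step 3 are those added in Step 4. So the right-hand side of (2) is
$$\sigma\nu_j^0+\sum_\kappa p_{j,\kappa}+\sum_kK_k\,\sigma\mu_j\gamma_k+\sigma\mu_j\zeta_j=\sigma\nu_j+\sum_\kappa p_{j,\kappa}=z_j .$$

Finally, an affine form in $(N_{j,s})_s$ can be written as $c+\sum_{k=1}^rc_kN_{j,k}+\ell(\zeta_j)$, where $c$, the $c_k$ and $\ell$ are standard and independent of $j$. If $\ell$ does not vanish on $V$, its sign is that of $\ell(\eta)$. Otherwise its sign is that of the last nonzero $c_k$, or that of $c$ if all $c_k$ are zero. This proves (3). ∎

### 4.3 Proof of Theorem 2

We use induction on the level, for all $r$ at once. Trees of level $0$ are narrow.

Let $t_1,\dots,t_r$ have level $i+1$, and take the packets of Lemma 7. The states in each row form a point of $R=R_i^{r(m+1)}$. By the induction hypothesis and Lemma 5, all points of $R$ are elastic.

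Apply Lemma 6 to the rows of each $M_s$. We obtain finitely many points $y_{s,p}\in R$, with multiplicities $n_{s,p}\le\rho$, that give the same column sums. By the induction hypothesis, $y_{s,p}$ is the tuple of states of equivalent narrow trees $u_{s,p,j,e}$.

Let $t_j'$ have the label of $t_j$, and have $n_{s,p}N_{j,s,e}$ copies of $u_{s,p,j,e}$ as children, for all $s,p,e$. This tree is narrow. By (2), its children's states sum to $z_j$, so $h(t_j')=h(t_j)$.

Divide the children into classes according to $(s,p)$. Class $(s,p)$ has size $n_{s,p}N_{j,s}$ in $t_j'$. After clearing denominators, an affine form in these sizes is an expression covered by (3). So the vectors of class sizes are similar, and Lemma 2(b) gives $t_1'\equiv\dots\equiv t_r'$. ∎

## 5 Decidability

### 5.1 Design of the algorithm

Templates describe narrow trees. It remains to describe the similarity of their multiplicities. Call a standard real vector *generic* if its coordinates are linearly independent over $\mathbb Q$.

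**Definition 7 (frame).** A *frame* in dimension $k$ consists of a basis $\ell_1,\dots,\ell_k$ of forms, a *rank* in $\mathbb N$ for each index $s$, and a rational $a_s$ for each $s$ of rank $0$. A vector $x$ *fits* the frame with *direction* $\theta\in\mathbb R_{>0}^k$ if the following hold.

- **(F1)** $\ell_s(x)=a_s$ for all $s$ of rank $0$.
- **(F2)** For all $s,s'$ of positive rank, $\ell_s(x)$ is positive and infinite. The ratio $\ell_s(x)/\ell_{s'}(x)$ is infinitely close to $0$ if $s$ has lower rank than $s'$, and to $\theta_s/\theta_{s'}$ if the ranks are equal.

**Lemma 8.**

(a) *Vectors that fit the same frame with the same generic direction are similar.*

(b) *For each $x\in{}^*\mathbb Z^k$, there are a frame and a generic direction with which all vectors similar to $x$ fit. For finitely many $x$, the concatenation of the directions can be chosen generic.*

*Proof.* (a) Consider $c+\sum c_s\ell_s$. If only forms of rank $0$ occur, (F1) determines its value. Otherwise its sign is that of $\sum c_s\theta_s$, summed over the highest rank that occurs. This sum is nonzero by genericity.

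(b) For a hyperreal $y\ge1$, consider the space of forms $\ell$ such that $\ell(x)/y$ is bounded. These spaces make up a finite chain $F_0\subsetneq\dots\subsetneq F_n$, where $F_0$ is the space for $y=1$ and $F_n$ contains all forms. Choose a basis adapted to the chain, and give rank $j$ to its members in $F_j\setminus F_{j-1}$ (with $F_{-1}=\{0\}$).

Forms of rank $0$ have standard rational values at $x$, which gives (F1). For $j\ge1$, the forms in $F_j\setminus F_{j-1}$ have infinite values with bounded ratios to one another. The values of forms in $F_{j-1}$ are negligible compared with them.

Choose signs so that the basis forms of positive rank are positive on $x$. Let $\theta_s$ be the standard part of $\ell_s(x)/\ell_{s_0}(x)$, for a fixed $s_0$ of the same rank. Then (F2) holds. A rational relation among the $\theta_s$ of rank $j$ would put a nontrivial combination of these $\ell_s$ in $F_{j-1}$, which is impossible.

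Coordinates of rank $0$ are arbitrary, and each other rank can be rescaled by any positive real. Choosing these reals algebraically independent over the field generated by the $\theta_s$ gives genericity, also for several $x$ together.

Finally, (F1) and (F2) are conjunctions of sign conditions on affine forms. So they pass to similar vectors. ∎

Suppose the nodes of a template are coloured by $1,\dots,k$. For a node $v$, let $C_vw$ be the vector whose entry at a colour is the sum of $w(u)$ over the children $u$ of $v$ with that colour.

**Definition 8 (certificate).** A *certificate* consists of two templates $T^A,T^B$ of level $L$, a colouring of their nodes by $1,\dots,k$, and a frame in dimension $k$ for each colour. We require:

- **(C1)** $A$ accepts all states in $HW$ for $T^A$, and $B$ accepts all states in $HW$ for $T^B$.
- **(C2)** The two roots have the same colour. Nodes of the same colour have the same level, and their labels agree on $\mathit{Vis}$.
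- **(C3)** For each node $v$ and each $w\in W_v$, the vector $C_vw$ satisfies (F1) for the frame of the colour of $v$.

Being a certificate is decidable, since (T1), (T2), (C1) and (C3) are Presburger sentences.

Let (F2$_\varepsilon$) be (F2) with "positive and infinite" replaced by "greater than $1/\varepsilon$", and "infinitely close to" replaced by "within $\varepsilon$ of". Given a certificate, let $\Delta\subseteq\mathbb R_{>0}^{k^2}$ be the set of all $\theta$, consisting of one direction per colour, with the following property:

> For every real $\varepsilon>0$, each of the two templates has a real weighting $X\in b+\mathbb R_{\ge0}P$ such that, for every node $v$, the vector $C_vX_v$ satisfies (F2$_\varepsilon$) for the frame and direction of the colour of $v$.

The set $\Delta$ is effectively definable, without parameters, in the ordered field of reals. So membership of a real algebraic point in $\Delta$ is decidable by Tarski's theorem [5]. Genericity of such a point is decidable by linear algebra in the number field it generates. Every test in the following algorithm is therefore effective.

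```
function synthesize(A, B, Vis)
    for n = 1, 2, 3, ...
        φ := the n-th formula of depth at most L
        if φ is a separator then return φ
        (C, θ) := the n-th pair of a candidate certificate
                  and a real algebraic point
        if C is a certificate, θ is in its set Δ, and θ is generic
            then return "none"
```

### 5.2 Soundness and completeness

**Proposition 1.** *There is no separator iff, for some certificate, $\Delta$ contains a generic real algebraic point.*

*Proof.* ⇒ Lemma 2(a) and Theorem 2 give equivalent narrow trees accepted by $A$ and by $B$. Take their templates and weightings from Lemma 4. At each root, intersect $W$ with the condition that $Hw$ is accepted, and keep a linear component whose extension contains $X$. This gives (C1) and preserves the properties in Lemma 4.

Colour $v$ by the level and the equivalence class of $t_v$. This gives (C2). There are finitely many colours. So each colour of level $i$ is distinguished from the others of that level by a formula of depth at most $i$. By Lemma 2(c), nodes of the same colour have similar vectors $C_vX_v$.

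Lemma 8(b) gives frames that these vectors fit, with a generic tuple $\theta$ of directions. If $\ell_s$ has rank $0$, then $\ell_s\circ C_v$ is bounded on $X_v$, and hence constant on $W_v$. This gives (C3).

For each standard $\varepsilon>0$, our weightings satisfy (F2$_\varepsilon$). By transfer, some real weightings do too. So $\theta\in\Delta$. By Lemma 9 in the appendix, $\Delta$ also contains a generic real algebraic point.

⇐ Let $\theta\in\Delta$ be generic. Transfer, with an infinitesimal $\varepsilon$, gives for each template a weighting $X=b+\sum x_pp$ such that all $C_vX_v$ satisfy (F2). Apply Lemma 3 to $w=b+\sum\lfloor x_p\rfloor p$. By (C1), we obtain a tree accepted by $A$ and a tree accepted by $B$.

Let $w'$ be the profile of an instance of $v$ in one of these trees. The vector $C_vw'$ counts its children by colour. It satisfies (F1) by (C3), and it satisfies (F2) because $C_vw'\asymp C_vX_v$. By Lemma 8(a), instances of the same colour have similar vectors.

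By (C2), Lemma 2(b) and induction on the level, instances of the same colour are equivalent. In particular the two trees are equivalent. By Lemma 2(a), there is no separator. ∎

By Lemma 1 and Proposition 1, the algorithm terminates with a correct answer. This proves Theorem 1 for $K^\#$.

Logic $K^\#$ lacks Craig interpolation. The formulas $\#p=\#\neg p$ and $\#q=\#\neg q+1$ are jointly unsatisfiable, because they impose different parities on the number of successors. Yet on stars with $n$ leaves, a formula without propositions has constant truth value for large $n$.

**Corollary 1.** *It is decidable whether an implication $\varphi\to\psi$ of $K^\#$ has a Craig interpolant.*

*Proof.* Translate $\varphi$ and $\neg\psi$ into GNNs, and let $\mathit{Vis}$ be the set of shared propositions. ∎

### 5.3 Graded modal logic and first-order logic

In this subsection, all trees are standard. The idea is to insert intermediate nodes that the network ignores but that prevent $K^\#$ from comparing counts.

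Let $A^\circ$ simulate each layer of $A$ by two layers. The first keeps the current state and stores the sum of the successors' states. The second applies $COMB_i$ to the current state and to the sum of the values stored at the successors. Define $B^\circ$ likewise.

The *flattening* of a tree deletes its nodes at odd depth and attaches each remaining non-root node to its grandparent. Thus $A^\circ$ accepts a tree of level $2L$ iff $A$ accepts its flattening.

**Proposition 2.** *The following are equivalent:*

1. *$A,B$ have an FO separator;*
2. *$A,B$ have a GML separator;*
3. *$A^\circ,B^\circ$ have a $K^\#$ separator.*

*Proof.* For trees of equal level, write $t\approx_kt'$ if their labels agree on $\mathit{Vis}$ and, in each $\approx_k$-class, their numbers of children are equal or both at least $k$. At level $i$ there are finitely many classes, each defined by a GML formula of depth at most $i$. So (2) follows if, for some $k$, no class of level $L$ meets both $[\![A]\!]$ and $[\![B]\!]$.

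(2)⇒(1). GML translates into FO.

(1)⇒(2). Let $k$ be the quantifier rank of the separator, and let $t\approx_kt'$. Duplicator wins the $k$-round Ehrenfeucht–Fraïssé game from the roots. She maintains an isomorphism between ancestor-closed sets of nodes that matches $\approx_k$-related subtrees. Each round uses at most one new child of any node, so an unused child of the required class is always available. Hence $t$ and $t'$ agree on the separator.

(2)⇒(3). Take a GML separator $\varphi$ of depth at most $L$. Define $\varphi^\circ$ by recursively replacing $\#\psi\ge n$ with
$$\sum_{j=1}^n\#(\#\psi^\circ\ge j)\ge n .$$
This says that at least $n$ grandchildren satisfy $\psi^\circ$. So $\varphi^\circ$ holds in a tree iff $\varphi$ holds in its flattening. By Lemma 1(a), it separates $A^\circ$ and $B^\circ$.

(3)⇒(2). Let $\varphi$ be the separator, and expand its inequalities. Choose $k$ larger than the sum of the absolute values of the constant and of the coefficients of the terms $1_\psi$, in each of them.

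Given $t$, define $t^\circ$ recursively as follows. Group the children by $\approx_k$-class, and put each nonempty group under a new node at which all propositions are false. The flattening of $t^\circ$ is $t$.

We show by induction on the level that, if $t\approx_kt'$, then $t^\circ$ and $t'^\circ$ agree on all subformulas of $\varphi$. Two corresponding group nodes have $n$ and $n'$ children, with $n=n'$ or $n,n'\ge k$. All these children agree on the subformulas. By induction on subformulas, each expression in an inequality has values $an+b$ and $an'+b$ at the two nodes, with $a\in\mathbb Z$ and $|b|<k$. These values have the same sign.

The group nodes of the two roots are in bijection, so the roots agree too. Hence no $\approx_k$-class meets both $[\![A]\!]$ and $[\![B]\!]$. ∎

To complete the proof of Theorem 1, run the algorithm on $A^\circ,B^\circ$. If it answers "none", so do we. Otherwise, enumerate the GML formulas of depth at most $L$ until one separates $A$ and $B$.

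### 5.4 Complexity

Our proof gives no explicit bound on the running time. We record lower bounds.

A network is separable from the network that accepts everything iff it is unsatisfiable. Satisfiability of ReLU GNNs is NEXPTIME-complete [7, Theorem 6.20]. So separator existence is coNEXPTIME-hard for all three logics.

Satisfiability becomes undecidable if ReLU networks may also aggregate over predecessors or over all vertices [7, Theorems 6.9 and 6.10]. So Theorem 1 extends to neither setting.

The next result explains why the algorithm uses the theory of the reals.

**Proposition 3.** *Non-existence of a $K^\#$-separator is $\exists\mathbb R$-hard for two-layer GNNs whose combination functions are feedforward ReLU networks.*

*Proof.* It is $\exists\mathbb R$-complete to decide whether equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ have a solution in $[1/2,2]^n$ [1]. By adding copies of variables and linear equations $x_i=x_j$, we ensure that each variable occurs at most once in the product equations.

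Both networks require an $n$-fan (Example 1) with $\bar q_i\ge1$ and $\bar q_i\le2\bar p_i\le4\bar q_i$ for all $i$. In addition:

- $A$ requires that $\bar q_1=\dots=\bar q_n$ and that the ratios $\bar p_i/\bar q_1$ satisfy the linear equations;
- $B$ requires $(\bar p_j,\bar q_j)=(\bar q_i,\bar p_i)$ for each equation $x_ix_j=1$.

Suppose there is no separator, and take the trees of Lemma 2(a). Their $i$-th children are equivalent, since $r_i$ identifies them. So their pairs $(\bar p_i,\bar q_i)$ are similar, and the ratios $\bar p_i/\bar q_i$ have the same standard part $x_i$. These numbers solve the system.

Conversely, let $x$ be a solution. Rational points are dense in every rational affine subspace. So some $\tilde x\in{}^*\mathbb Q^n$ is infinitely close to $x$, satisfies the linear equations, and agrees with $x$ on its rational coordinates. Its coordinates lie in $[1/2,2]$. Let $y$ be a positive infinite common denominator of them.

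Let $t$ be the fan with pairs $(\tilde x_iy,y)$ and one proposition per leaf. Obtain $t'$ by changing the $j$-th pair to $(y,\tilde x_iy)$ for each equation $x_ix_j=1$. Then $A$ accepts $t$ and $B$ accepts $t'$.

Corresponding pairs have infinite entries. Their ratios either equal the same standard rational or are infinitely close to the same irrational. So the pairs are similar, and Lemma 2(b) gives $t\equiv t'$. ∎

## 6 Related work

Barceló et al. [4] proved that FO-expressible GNN classifiers are expressible in GML. Logic $K^\#$ and the synthesis question come from [18]. The complexity of $K^\#$ was settled in [17], using Presburger modal logic [10]. Benedikt, Lu and Tan [7] obtained the decidability of verification for the ReLU networks considered here, and Lemma 1(b) follows their approach through Presburger arithmetic. Unbounded and truncated activations are compared in [3, 7], and [16] surveys the area. These verification results allow one to test a candidate separator. They do not tell us when to stop searching for one.

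The closest results on modal separation are those of Kuijer et al. [15], for separating graded formulas by ungraded ones, and of Jung and Kołodziejski [14], for separating graded fixpoint formulas by graded modal ones. Lemma 2(a) is the usual criterion in that area. Their input formulas count only up to fixed thresholds. Here both the inputs and the separators compare unbounded numbers.

Separability of semilinear sets by monadic Presburger formulas was shown decidable by Choffrut and Grigorieff [8] and coNP-complete by Rojas Collins, Köcher and Zetzsche [20]. This is close to the one-layer GML case of our problem. Related definability questions are studied in [13].

Searching in parallel for a separator and for a witness of its absence is a familiar method, see for instance [9]. Non-linear constraints also arise in the separability of Büchi vector addition systems [6]. The spanners of Lemma 6 are the barycentric spanners of Awerbuch and Kleinberg [2]. Frames are a presentation of the classical description of orders on finite-dimensional rational vector spaces.

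## 7 Perspectives

The exact complexity of the problem remains open, as does the size of the smallest separator. A first step would be a quantitative version of Theorem 2, which bounds the size of templates.

Another direction is to let the user supply an arbitrary grammar of admissible explanations, as suggested in [18] following [19]. Theorem 1 covers the grammars of GML and $K^\#$ over any set of propositions. Our method relies on closure under Boolean operations, which an arbitrary grammar need not have.

Finally, one may ask for the same result with mean aggregation. Templates would then need non-linear state maps.

## A Appendix

### A.1 Proof that algebraic directions suffice

**Lemma 9.** *Let $\Delta\subseteq\mathbb R^n$ be definable without parameters in the ordered field of reals. If $\Delta$ contains a generic point, then it contains a generic real algebraic point.*

*Proof.* Let $\theta\in\Delta$ be generic. Let $\tau=(\tau_1,\dots,\tau_d)$ be a transcendence basis of $\mathbb Q(\theta)$. We may assume $d\ge1$.

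With variables $c=(c_1,\dots,c_n)$, take the product of the polynomials $\sum_sc_s\iota(\theta_s)$ over all embeddings $\iota:\mathbb Q(\theta)\to\mathbb C$ that fix $\mathbb Q(\tau)$. Its coefficients lie in $\mathbb Q(\tau)$. Clearing denominators gives a rational polynomial $G(c,\tau)$. Choose an integer $\delta$ larger than its degree in each $\tau_j$. This polynomial has two properties:

- For real $c$, if $c\cdot\theta=0$ then $G(c,\tau)=0$.
- For rational $c\ne0$, we have $G(c,\tau)\ne0$, because $\theta$ is generic. So $G(c,\cdot)$ is a nonzero polynomial.

Let $O$ be the set of all $\tau'\in\mathbb R^d$ such that
$$\exists\theta'\in\Delta\ \ \forall c\in\mathbb R^n\ \ \big(c\cdot\theta'=0\ \to\ G(c,\tau')=0\big).$$
This set is definable without parameters and contains $\tau$. No nonzero rational polynomial vanishes at $\tau$. So, by quantifier elimination, $O$ contains a neighbourhood of $\tau$.

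Put $\omega=2^{1/\delta^d}$, which has degree $\delta^d$ over $\mathbb Q$. Choose rationals $q_j$ such that
$$\tau'=(q_1+\omega,\ q_2+\omega^\delta,\ \dots,\ q_d+\omega^{\delta^{d-1}})\in O .$$
No nonzero rational polynomial of degree less than $\delta$ in each variable vanishes at $\tau'$. Indeed, after translation by the $q_j$, its monomials become distinct powers of $\omega$ with exponents below $\delta^d$.

The real algebraic numbers form an elementary substructure of $\mathbb R$. So some real algebraic $\theta'\in\Delta$ witnesses $\tau'\in O$. For rational $c\ne0$ we have $G(c,\tau')\ne0$, and hence $c\cdot\theta'\ne0$. Thus $\theta'$ is generic. ∎
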